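# How Much Agreement Must a Log Keep? Optimal Summaries for Evaluating Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of self-consistency on a stored pool of $n$ responses depends on which wrong responses agree. Correctness labels can leave this accuracy almost undetermined. The full answer histogram determines it exactly and takes order $\sqrt n$ bits. We find the optimal trade-off between log size and precision. A log of $O(\log n\,\log^2(1/\varepsilon))$ bits per question identifies voting accuracy to within $\varepsilon$ at all budgets simultaneously, for any number of answer categories and abstentions. We prove a matching lower bound over all possible logs when $1/n\le\varepsilon\le(\log n)^{-C}$. Thus $b$ additional integers per question reduce the worst-case identification width to $\exp(-\Theta(\sqrt b))$, uniformly in the pool size. The log gives a polynomial-time approximation scheme for the sharp bounds on the gain between voting budgets, which were previously computed by enumerating integer partitions. A log of polylogarithmic size also identifies the accuracy and cost of every stopping rule that reads a fixed number of leading counts, including the Beta rule of Adaptive-Consistency.

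## 1 Introduction

Under self-consistency, a model is sampled repeatedly and its most common answer is returned (Wang et al., 2023). The procedure is often evaluated by replaying subsets of a stored response pool. Gui, Chen, and Shen (2026) asked how precisely this accuracy is identified as the log retains more information, and they settled the two ends of the question. Correctness labels, abstention counts and category limits give sharp but often wide intervals. The complete answer histogram gives the exact value. In their experiments, the intervals rarely decided which of two budgets was better on a benchmark.

Between these ends, it is not clear what to keep. Take a pool of nine responses, three of them correct. The wrong counts $(3,3)$ and $(4,1,1)$ contain the same number of agreeing pairs, and both give accuracy $1/3$ with up to three votes. With nine votes, they give $1/3$ and $0$. A summary that is adequate at one budget can therefore fail at another. In fact, exact evaluation at all budgets requires the entire histogram.

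Approximate evaluation requires much less. The correct count itself occupies $\log_2n$ bits. We show that a log only $O(\log^2(1/\varepsilon))$ times longer identifies the whole voting curve to within $\varepsilon$. No choice of statistics improves this order.

The same question has a computational side. Gui et al. bound the gain from additional votes by enumerating every compatible histogram, and they note that their bound on this enumeration is not polynomial when the number of categories grows. With open-ended answers and 1,000 wrong responses, there are more than $10^{31}$ histograms. It suffices to examine one histogram for each value of our log, and these representatives can be generated directly.

The paper makes three contributions.

- **Optimal logs.** We prove matching upper and lower bounds on the information needed to identify voting accuracy at all budgets.
- **Budget comparisons for open-ended answers.** We compute the sharp gain bounds to any fixed precision in polynomial time, with or without a category limit.
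- **Adaptive stopping.** We show that one polylogarithmic log evaluates all stopping rules based on the leading counts.

## 2 Related Work

**Identification from incomplete logs.** The closest work is Gui et al. (2026), whose setting and exact dynamic program we use. Liu (2026) bounds binary voting accuracy from two responses per question. Singh and Singh (2026) study what a fixed number of rollouts identifies about Pass@$k$. Li and Li (2026) show that the collision rate of wrong answers does not order plurality accuracy. These papers analyze given statistics, whereas we optimize over all logs. Table 1 compares the resulting guarantees.

**Covers and moment matching.** Our main theorem is a metric entropy bound for voting curves. Daskalakis and Papadimitriou (2015) cover sums of $n$ independent Bernoulli variables by matching moments and keeping one representative per moment profile. Diakonikolas, Kane, and Stewart (2016) obtain the optimal entropy $\log n+\Theta(\log^2(1/\varepsilon))$ for that class by expanding the logarithm of the Fourier transform. We borrow both ideas, along with the local matching of moments of Han, Jiao, and Weissman (2018). Voting involves a maximum, and a single summary must serve every sample size. The two terms in the entropy then multiply instead of adding. For comparison, coding the entire agreement pattern of $n$ iid draws has redundancy $n^{1/3}$ up to logarithmic factors (Acharya et al., 2013).

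**Probabilistic tools.** Representing constrained counts by independent variables conditioned on their sum is classical (Levin, 1981). For adaptive rules, we use the binomial tail bound of Zubkov and Serov (2013) and a peeling argument like that of Dümbgen and Wellner (2023).

*Table 1: Logs for one question with $n$ stored responses. The last column is the time needed to bound the gain between two budgets over all histograms compatible with the correctness log.*

| Description of the histogram | Bits | Width at all budgets | Search time |
|---|---|---|---|
| Correct and abstention counts (Gui et al.) | $O(\log n)$ | Can approach 1 | Not applicable |
| Full counts (Gui et al.) | $\Theta(\sqrt n)$ | 0 | $\exp(\Theta(\sqrt n))$ |
| This work, fixed budgets | $O(\log n\log^2(1/\varepsilon))$ | $\varepsilon$ | $n^{O(\log^2(1/\varepsilon))}$ |
| This work, also adaptive rules | $\operatorname{polylog}(n/\varepsilon)$ | $\varepsilon$ | Quasi-polynomial |

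## 3 Problem setup

We use the finite-pool model of Gui et al. (2026). A question has $n$ stored outputs. Of these, $c\ge1$ belong to the gold category, indexed by $0$, and $a$ abstain. The other $e=n-c-a$ outputs have wrong-category counts $w=(w_1\ge w_2\ge\cdots)$, padded with zeros. We call $w$ an *allocation*. The allocations with at most $q$ nonempty categories form the set $\mathcal W_{e,q}$, and $q\ge e$ represents open-ended answers.

A vote with budget $k$ draws a uniform $k$-subset and returns a most frequent category, with ties broken uniformly. A subset containing only abstentions scores zero. Let $F_k(w)$ be the probability that gold is returned, with $F_0=0$. The *voting curve* is $(F_1(w),\ldots,F_n(w))$. Nothing is assumed about how the pool was generated.

A *log* is any function of $w$, retained in addition to $(n,c,a)$. It has *width* at most $\varepsilon$ if any two allocations with the same log satisfy
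$$
\max_{1\le k\le n}|F_k(w)-F_k(w')|\le\varepsilon .
$$
Every sharp accuracy interval then has length at most $\varepsilon$, and so does every benchmark average of such intervals. Let $B(n,\varepsilon)$ be the least number of bits that suffices for such a log for every $(c,a)$, with no category limit.

Throughout, $C$ is a positive absolute constant whose value may change from line to line.

## 4 Identification from short logs

We start with exact identification, where nothing can be discarded.

**Proposition 1 (Exact logs).** *Given $(n,c,a)$, the voting curve determines the allocation. Hence $B(n,0)=\Theta(\sqrt n)$.*

Allowing even an inverse-polynomial width reduces this size to a power of $\log n$.

**Theorem 1 (Optimal log size).** *There is an absolute constant $C$ such that:*

1. *For all $n\ge2$ and $0<\varepsilon\le1/2$,*
$$B(n,\varepsilon)\le C\log n\,\log^2(1/\varepsilon).$$
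2. *For all $n\ge C$ and $1/n\le\varepsilon\le(\log n)^{-C}$,*
$$B(n,\varepsilon)\ge C^{-1}\log n\,\log^2(1/\varepsilon).$$

*The lower bound holds even without abstentions.*

Counting the log in integers of size at most $n$ removes the dependence on the pool size.

**Corollary 1 (Width from $b$ integers).** *Let $\varepsilon^*(b)$ be the infimum of the $\varepsilon$ for which $B(n,\varepsilon)\le b\log_2n$ for all $n\ge2$. Then $\varepsilon^*(b)=\exp(-\Theta(\sqrt b))$ as $b\to\infty$.*

The upper bound is part 1 of the theorem. For the lower bound, apply part 2 with $n=\lceil\exp(C'\sqrt b)\rceil$ and $\varepsilon=1/n$, where $C'$ is large.

### 4.1 The log

Let $L=\lceil C\log(1/\varepsilon)\rceil$, and let $J$ and $D$ be sufficiently large constant multiples of $L$.

**Head.** Put $W=w_J$. Record $w_1,\ldots,w_J$ and the numbers of nonempty categories with counts $W$ and $W-1$. This determines the *head*, which consists of all counts of at least $W-1$. The remaining positive counts $x_1\ge x_2\ge\cdots$ form the *tail*.

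**Shells and reference points.** Shell $i\ge0$ contains the tail indices $2^i\le j<2^{i+1}$. Let $v_i$ be its smallest count. Start with $T_0=W-1$ and $d_{-1}=2^{22}$. Given $T_i$, let $d_i$ be the power of two, possibly fractional, with $d_i\le T_i-v_i<2d_i$. Set
$$
u_i=\left\lfloor\frac{2^{22}(T_i-v_i)}{d_i}\right\rfloor,
\qquad
T_{i+1}=T_i-2^{-22}d_i(u_i-1).
$$
Then
$$
2^{-22}d_i\le T_{i+1}-v_i<2^{-21}d_i. \tag{1}
$$
Every count in shell $i$ thus lies below $T_i$ at a distance in $[2^{-22}d_{i-1},2d_i)$. The *scales* of shell $i$ are the powers of two from $2^{-22}d_{i-1}$ to $d_i$.

**Moments.** For each shell, record $u_i$. For each of its scales $d$ and each $0\le\nu\le D$, record
$$
\mu_{i,d,\nu}=2^{-i}\sum_{\substack{j\text{ in shell }i\\ T_i-x_j<2d}}\left(\frac{T_i-x_j}{2d}\right)^{\nu}\in[0,1], \tag{2}
$$
rounded down to a multiple of $2^{-D}$. One more bit per scale marks the end of a shell, so all $d_i$ and $T_i$ can be recovered.

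Shell $i$ has $23+\log_2(d_i/d_{i-1})$ scales. There are at most $1+\log_2n$ shells, and the logarithms telescope, so there are $O(\log n)$ scales in total. The log therefore has $O(L^2\log n)$ bits.

### 4.2 Why this size is optimal

The probability that a category of size $x$ receives $s$ votes under independent sampling is a real-rooted polynomial in $x$ times an exponential. Below a reference point, such a function is either negligible or close to a polynomial of degree $O(L)$. The budget determines the distance at which one case gives way to the other, and the nested moments (2) cover every such distance. The reference points follow the counts closely enough that the errors sum without a factor depending on $n$. Appendix A.3 gives the proof.

For the lower bound, we place $\Theta(\log n)$ groups of rivals at geometrically increasing distances below the gold count. Each group has $\Theta(L)$ rivals whose counts carry $\Theta(L)$ bits each. The closest group in which two allocations differ is visible at some budget where all more distant groups are negligible. Appendix A.4 gives the construction.

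## 5 Evaluation across budgets

Suppose now that only $(n,c,a,q)$ was retained. For $1\le k<\ell\le n$, the sharp bounds $d^-_{k,\ell}$ and $d^+_{k,\ell}$ are the minimum and maximum of $F_\ell(w)-F_k(w)$ over $\mathcal W_{e,q}$ (Gui et al., 2026, Proposition 1).

### 5.1 Direction of the gain

Let $\mathcal T$ be the set of categories with the largest positive count in a uniform $k$-subset. It is empty if all selected outputs abstain. Define the tie weight $\tau_j(k)=\mathbb E[\mathbf 1\{0,j\in\mathcal T\}/|\mathcal T|]$, with $0/0=0$.

**Lemma 1 (One more vote).** *For $0\le k<n$,*
$$
(n-k)(F_{k+1}-F_k)=c\,\mathbb P(\mathcal T=\emptyset)+\sum_{j\ge1}(c-w_j)\,\tau_j(k).
$$

This is a finite-pool, multi-category version of the classical recursion behind Condorcet's jury theorem. It is used in the proof of Theorem 1. It also shows when correctness labels can determine the direction of the gain.

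**Corollary 2 (Gain signs).** *Let $a=0$. If $c\ge e$, then $d^-_{k,\ell}\ge0$. If $c\le e/q$, then $d^+_{k,\ell}\le0$. If $e/q<c<e$, then $d^-_{k,\ell}\le0\le d^+_{k,\ell}$ for every pair of budgets.*

### 5.2 Size of the gain

Choosing a budget for a benchmark requires the endpoints themselves, since they are averaged over questions.

**Theorem 2 (Sharp contrasts in polynomial time).** *Given $(n,c,a,q)$ and $0<\varepsilon\le1/2$, a deterministic algorithm running in time $n^{O(\log^2(1/\varepsilon))}$ produces a set $\mathcal C\subseteq\mathcal W_{e,q}$ together with its voting curves. The curve of every $w\in\mathcal W_{e,q}$ is within $\varepsilon$, at all budgets, of the curve of some member of $\mathcal C$. In particular, the extrema $\hat d^\pm_{k,\ell}$ over $\mathcal C$ satisfy*
$$
\hat d^-_{k,\ell}-2\varepsilon\le d^-_{k,\ell}\le\hat d^-_{k,\ell},
\qquad
\hat d^+_{k,\ell}\le d^+_{k,\ell}\le\hat d^+_{k,\ell}+2\varepsilon
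$$
*for all pairs of budgets simultaneously.*

The running time does not depend on $q$. The algorithm returns both a valid interval and allocations that nearly attain its endpoints. The same set optimizes any Lipschitz function of the curve, such as the loss relative to a question's best budget. By Theorem 1, the exponent in the size of $\mathcal C$ is optimal up to a constant in the range of part 2. Appendix B describes the algorithm.

## 6 Adaptive stopping

Adaptive rules inspect responses one at a time, so the voting curve is not enough to evaluate them. Reveal the pool in a uniformly random order. Among the categories with the largest positive count, the *leader* is the one that reached this count first. The *top-$R$ leaderboard* records, after every draw, the $R$ largest counts and whether gold is the leader.

A *top-$R$ rule* decides when to stop from the history of the $R$ largest counts and independent randomness. It then returns the leader. The Beta rule of Adaptive-Consistency (Aggarwal et al., 2023) and all margin rules are top-2 rules under this tie convention, with any budget cap.

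**Theorem 3 (Logs for adaptive rules).** *Fix $R$. For $n\ge2$ and $0<\varepsilon\le1/2$, there is a log of $O(\log^{13}(n/\varepsilon))$ bits such that allocations with the same log have top-$R$ leaderboards within total variation distance $\varepsilon$.*

Applying the theorem with $\varepsilon/n$ identifies both the accuracy and the expected number of draws of every top-$R$ rule to within $\varepsilon$. The rule may be chosen after the log is written. For a rule that can be simulated in polynomial time, the sharp bounds given only $(n,c,a,q)$ can also be estimated in randomized quasi-polynomial time (Appendix B).

The proof, in Appendix A.5, first shows that only polylogarithmically many categories are likely ever to contend for the top positions. It then shows that local power sums of the counts determine the joint behavior of these contenders.

## 7 Discussion and conclusion

This paper determines how the identification of voting accuracy improves with the size of the log. Exact evaluation needs the whole histogram, while width $\varepsilon$ needs $\Theta(\log^2(1/\varepsilon))$ integers in the worst case over pool sizes. The same structure removes the exponential search from budget comparisons with open-ended answers. Adaptive rules that read the leading counts also need only a short log.

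The results have several limitations. The constants are large, and we report no experiments. For pools of a few dozen responses, the histogram is shorter than our log and should be kept. Writing the log requires the histogram, so it does not reduce the cost of checking which answers agree. The lower bound does not cover constant $\varepsilon$, and the exponent in Theorem 3 is not optimized. We also leave open whether a single budget contrast can be computed in time polynomial in both $n$ and $1/\varepsilon$.

### AI use statement

An AI model produced the results and the text of this paper. The proofs have not been machine-checked.

# Supplementary Materials

## A Proofs

Notation introduced within a subsection is local to it.

### A.1 Proof of Proposition 1

Pad $w$ to length $e$, and let $E_m(w)$ be its $m$th elementary symmetric polynomial. The total payoff $\binom nkF_k(w)$ is a symmetric polynomial in $w$. Subsets with $m$ wrong outputs contribute terms of degree at most $m$. A subset with positive payoff contains at most $k-1$ wrong outputs. If it contains exactly $k-1$, they lie in distinct categories and the payoff is $1/k$. Hence
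$$
\binom nkF_k(w)=\frac ck\,E_{k-1}(w)+(\text{a symmetric polynomial of degree at most }k-2).
$$
The second term is a function of $E_1,\ldots,E_{k-2}$. Since $e\le n-1$, the curve recursively determines $E_1,\ldots,E_e$, and hence $w$. Finally, the integer $n-1$ has $\exp(\Theta(\sqrt n))$ partitions. $\square$

### A.2 Proof of Lemma 1 and Corollary 2

Draw outputs in random order and follow the leader of Section 6. Given the first $k$ outputs as a set, the leader is uniform on $\mathcal T$ and independent of the next draw. So $F_k$ is the probability that gold leads after $k$ draws.

If $\mathcal T$ is empty, gold takes the lead with probability $c/(n-k)$. Otherwise, the lead changes only when the next vote goes to another member of $\mathcal T$. Suppose $0,j\in\mathcal T$ with common count $r$. The lead passes from $j$ to gold with conditional probability $(c-r)/(|\mathcal T|(n-k))$. It passes from gold to $j$ with probability $(w_j-r)/(|\mathcal T|(n-k))$. Subtracting and summing proves the lemma.

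For the corollary, $\mathcal T$ is nonempty because $a=0$ and $k\ge1$. If $c\ge w_1$, every increment is nonnegative. This covers all allocations when $c\ge e$, and the balanced allocation when $c>e/q$. When $c<e$, the concentrated allocation has nonpositive increments.

It remains to treat $c\le e/q$. If $w_j\ge w_i$ and $x>y$, then
$$
\binom{w_j}x\binom{w_i}y\ge\binom{w_j}y\binom{w_i}x.
$$
Exchanging the selected counts of $i$ and $j$ therefore shows that $\tau_j(k)\ge\tau_i(k)$. Chebyshev's sum inequality gives
$$
\sum_{j=1}^q(c-w_j)\tau_j(k)\le(c-e/q)\sum_{j=1}^q\tau_j(k)\le0. \qquad\square
$$

### A.3 Proof of the upper bound in Theorem 1

Section 4.1 bounds the size of the log, so it remains to bound its width. Select each output independently with probability $p$. The selected counts $N_j\sim\operatorname{Bin}(w_j,p)$ are independent, where $w_0=c$. The resulting accuracy is $\bar F_p=\mathbb E F_K$ with $K\sim\operatorname{Bin}(n,p)$.

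**Lemma 2 (Independent sampling).** *Let $0<k<n$, $p=k/n$ and $\sigma^2=k(n-k)/n$. Then $|F_k-\bar F_p|\le C\sigma^{-1/5}$.*

*Proof.* Put $b_i=\mathbb P(K=i)$. Stirling's bounds give $b_k\ge1/(3\sigma)$. We have
$$
\bar F_p-F_k=\sum_{i\ge k}\mathbb P(K>i)(F_{i+1}-F_i)-\sum_{i<k}\mathbb P(K\le i)(F_{i+1}-F_i).
$$
By log-concavity, $\mathbb P(K\le i)\le b_i/b_k$ for $i<k$, and $\mathbb P(K>i)\le b_{i+1}/b_k$ for $i\ge k$. In the second case, also $b_{i+1}/(n-i)\le b_i/(n-k)$. So each weight, divided by $n-i$, is at most $3\sigma b_i/(n-k)=3pb_i/\sigma$.

Let $j^*$ be the winner under independent sampling, and put $Y_j=N_j-pw_j$. If $N_j=N_0$, then $p|c-w_j|\le|Y_0|+|Y_j|$. Lemma 1 now gives
$$
|\bar F_p-F_k|\le\frac3\sigma\Big(pc\,\mathbb P(N_0=0)+\mathbb E\big[(|Y_0|+|Y_{j^*}|)\,\mathbf 1\{0\in\mathcal T,\ j^*\ne0\}\big]\Big).
$$
A binomial variable $N$ is unimodal with a mode within distance one of its mean. Hence $|r-\mathbb EN|\,\mathbb P(N=r)\le1$ for every $r$. By independence, each of
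$$
pc\,\mathbb P(N_0=0),\qquad \mathbb E\big[|Y_0|\mathbf 1\{N_0=\max_{j\ge1}N_j\}\big],\qquad \mathbb E\big[|Y_j|\mathbf 1\{N_j=N_0\}\big]
$$
is at most one. At most $\sigma^{4/5}$ categories have variance $V_j>\sigma^{6/5}$, because $\sum_jV_j\le\sigma^2$. Over the other categories,
$$
\mathbb E\max_j|Y_j|\le\Big(\sum_j(3V_j^2+V_j)\Big)^{1/4}\le(3\sigma^{16/5}+\sigma^2)^{1/4}.
$$
Since $\sigma^2\ge1/2$, the expression in parentheses is at most $C\sigma^{4/5}$. $\square$

**Lemma 3 (Growth of real-rooted functions).** *Let $f(x)=\alpha\exp(bx)\prod_i(x-\rho_i)$, where $\alpha>0$ and $b,\rho_i$ are real. Suppose $d>0$, $T-d>\max_i\rho_i$, $f'(T)\ge0$ and $f(T-d)\ge\exp(-L)f(T)$. Put $\kappa=\sum_i(T-\rho_i)^{-2}$. Then $\kappa d^2\le2L$. Moreover, for $\theta\ge1$ and complex $|\zeta|\le\theta d$,*
$$|f(T+\zeta)|\le\exp(\theta^2L)f(T).$$

*Proof.* With $g=f'(T)/f(T)\ge0$ and $y_i=\zeta/(T-\rho_i)$,
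$$
f(T+\zeta)/f(T)=\exp(g\zeta)\prod_i(1+y_i)\exp(-y_i).
$$
For $-1<y\le0$, we have $(1+y)\exp(-y)\le\exp(-y^2/2)$. Taking $\zeta=-d$ gives $gd+\kappa d^2/2\le L$. For complex $y$, we have $|(1+y)\exp(-y)|\le\exp(|y|^2/2)$. The ratio therefore has modulus at most $\exp(\theta gd+\theta^2\kappa d^2/2)$. $\square$

Fix $p\in(0,1)$, an integer $r\ge1$, $u\in[0,1]$ and a complex $z$ with $|z|=1$. For integers $x\ge0$, define
$$
Q(x)=\mathbb E\big[z^N(\mathbf 1\{N<r\}+u\mathbf 1\{N=r\})\big],\qquad N\sim\operatorname{Bin}(x,p).
$$

**Lemma 4 (Matching products).** *If $w$ and $w'$ have the same total and the same log, then*
$$\Big|\prod_{j\ge1}Q(w_j)-\prod_{j\ge1}Q(w'_j)\Big|\le CL\exp(-L).$$

*Proof.* We may assume $W\ge3$, since otherwise the tail is empty. Put $\phi=1-p+pz$, and let $\beta_r=1-u$ and $\beta_s=1$ for $s>r$. Define the entire functions
$$
f_s(x)=\binom xs p^s(1-p)^{x-s}.
$$
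For integer $x$, let $A(x)=\sum_{s\ge r}\beta_sf_s(x)$, which is nondecreasing. Then $Q(x)=\phi^x-\sum_{s\ge r}\beta_sz^sf_s(x)$, and
$$
|Q(x)|\le\min\{1-A(x),\ |\phi|^x+A(x)\}. \tag{3}
$$

*Step 1: Reduction using the head.* Suppose $A(W)\ge1/20$ or $|\phi|^W\le1/2$. By (3), each of the $J$ largest counts has $|Q|\le19/20$. With $J\ge20L$, both products have modulus at most $\exp(-L)$. We may therefore assume
$$
A(W)<1/20,\qquad|\phi|^W>1/2 .
$$
It follows that $r\ge pW$. Otherwise $r<W$, and $Y=\operatorname{Bin}(W,r/W)-r$ has variance $V\ge1/2$ and $\mathbb EY^4\le3V^2+V\le5V^2$. The Cauchy–Schwarz and Hölder inequalities would then give
$$
A(W)\ge\mathbb P(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4V}\ge\frac{V^2}{4\,\mathbb EY^4}\ge\frac1{20}.
$$

Only indices $r\le s\le W-2$ affect the tail. For such $s$ and real $s-1<x\le W-1$, the bound $s\ge pW$ gives
$$
\frac{f_s'(x)}{f_s(x)}=\sum_{l=0}^{s-1}\frac1{x-l}+\log(1-p)\ge\log\frac{W(1-p)}{W-s}\ge0
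$$
and
$$
\sum_{l=0}^{s-1}\frac1{(x-l)^2}\ge\frac1{W-s}-\frac1W\ge\frac p{W(1-p)} .
$$
Let $\lambda$ be the principal logarithm of $\phi$. Since $|\phi|^2=1-p(1-p)|1-z|^2$, we have $Wp(1-p)|1-z|^2\le\log4$. Also $|\lambda|\le C|\phi-1|=Cp|1-z|$, because $|\phi|\ge1/2$. Hence
$$
|\lambda|^2\le C\sum_{l=0}^{s-1}(x-l)^{-2}. \tag{4}
$$

Put $f_s^+(x)=f_s(x)\mathbf 1\{x>s-1\}$ and $A^+=\sum_{s=r}^{W-2}\beta_sf_s^+$. These functions are nondecreasing on $(-\infty,W-1]$, and $A^+\le1/20$ there. They agree with $f_s$ and $A$ at all tail counts.

*Step 2: The reference points.* We claim that
$$
f_s^+(T_{i+1})\le f_s(v_i)+\tfrac14f_s^+(T_i). \tag{5}
$$
Assume $f_s^+(T_{i+1})>f_s^+(T_i)/4$, since otherwise there is nothing to prove. Apply Lemma 3 at $T_i$ with $d=T_i-T_{i+1}\ge d_i/2$, with $\theta=3$, and with $\log4$ in place of $L$. Cauchy's estimate gives $|f_s'|\le4^9f_s(T_i)/d$ within distance $2d$ of $T_i$. By (1), this region contains $[v_i,T_{i+1}]$, whose length is at most $4^{-10}d$. This proves (5).

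Let $S=\sum_i2^iA^+(T_i)$, summed over nonempty shells, and let $\Lambda=\sum_jA(x_j)$. Every shell but the last has $2^i$ counts, each at least $v_i$. So (5) gives $S\le1/20+2\Lambda+S/2$, and hence $S\le1+4\Lambda$.

The value of $S$ is the same for both allocations. If $S>1+4L$, both have $\Lambda>L$, and (3) bounds both products by $\exp(-L)$. We may therefore assume $S\le1+4L$.

*Step 3: The moments.* For a tail count $x$, write $Q(x)=\phi^x(1-t(x))$, where
$$
t(x)=\exp(-\lambda x)\sum_{s=r}^{W-2}\beta_sz^sf_s(x),\qquad|t(x)|\le2A(x)\le1/10 .
$$
Expand $\log(1-t)=-\sum_{m\ge1}t^m/m$. Each tuple $(s_1,\ldots,s_m)$ contributes the function
$$
h(x)=\exp(-m\lambda x)f(x),\qquad f=f_{s_1}\cdots f_{s_m},
$$
with a coefficient of modulus $\beta_{s_1}\cdots\beta_{s_m}/m$. Put $f^+=\prod_lf^+_{s_l}$. We show that the sums over shell $i$ satisfy
$$
\Big|\sum_jh(x_j)-\sum_jh(x'_j)\Big|\le C\,2^i4^m\exp(-L)\,f^+(T_i). \tag{6}
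$$

Write $T=T_i$. If $f^+(T)=0$, both sums vanish. Otherwise, let $d$ be the largest scale of the shell with $f^+(T-d)\ge\exp(-L)f(T)$. If some count has $T-x\ge2d$, then $2d$ is also a scale. Maximality of $d$ and monotonicity of $f^+$ then give $|h(x)|\le2^m\exp(-L)f(T)$. If no scale qualifies, this bound holds for every count in the shell, and (6) follows.

It remains to treat the counts with $T-x<2d$. Lemma 3 and (4) give $m|\lambda|^2d^2\le CL$, and hence $4m|\lambda|d\le m\log2+CL$. Lemma 3 with $\theta=4$ then bounds the function $y\mapsto h(T-2dy)$ on $|y|\le2$ by
$$
U=4^m\exp(CL)f(T).
$$
Its Taylor coefficients satisfy $|h_\nu|\le2^{-\nu}U$. The sum of $h$ over these counts is $2^i\sum_{\nu\ge0}h_\nu\mu_{i,d,\nu}$. The two allocations have moments within $2^{-D}$ of each other for $\nu\le D$, and within one for $\nu>D$. The two sums thus differ by at most $3\cdot2^{i-D}U$. This proves (6) when $D/L$ is a large constant.

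Summing (6) over tuples, over $m$ and over shells gives
$$
\Big|\sum_j\log(1-t(x_j))-\sum_j\log(1-t(x'_j))\Big|
\le C\exp(-L)\sum_i2^i\sum_{m\ge1}\frac{(4A^+(T_i))^m}m
\le CS\exp(-L).
$$
The allocations have the same head and the same tail total. The ratio of their products is therefore $\exp(\delta)$ with $|\delta|\le CL\exp(-L)$. Both products have modulus at most one, which proves the lemma. $\square$

To finish the proof of the upper bound, break ties by independent uniform priorities. Conditioning on $N_0=r$ and on the gold priority $u$ gives
$$
\sum_k\mathbb P(K=k)F_k(w)z^k=\phi^a\sum_{r\ge1}\mathbb P(N_0=r)z^r\int_0^1\prod_{j\ge1}Q(w_j)\,du .
$$
By Lemma 4, these generating functions for $w$ and $w'$ differ by at most $\eta=CL\exp(-L)$ on the unit circle. Taking $z=1$ gives $|\bar F_p(w)-\bar F_p(w')|\le\eta$, and letting $p\to1$ handles $k=n$. For $0<k<n$, take $p=k/n$. Cauchy's coefficient estimate and Lemma 2 give, respectively, the two bounds in
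$$
|F_k(w)-F_k(w')|\le\min\{3\sigma\eta,\ \eta+C\sigma^{-1/5}\}\le C\eta^{1/6}.
$$
This is at most $\varepsilon$ by the choice of $L$. $\square$

### A.4 Proof of the lower bound in Theorem 1

We choose large constants $\alpha\ge64$ and $\Gamma$, with $\Gamma$ a power of two, and then a small constant $\delta>0$. Let $n$ be large, and let $m$ be an integer with $3\log\log n\le m\le\delta\log n$. We construct $\exp(\Omega(m^2\log n))$ allocations whose curves are pairwise at distance $\exp(-O(m))$ or more.

*Step 1: The influence of one rival.* Put $M=\lceil\exp(\alpha m)\rceil$ and $b=\sqrt{2\log(M+1)}\ge8\sqrt{2m}$. Let $Y$ be the maximum of $M+1$ independent standard normal variables, and define
$$
\chi(v)=\mathbb E\exp\big(-vY/b-v^2/(2b^2)\big).
$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A normal variable with mean $-y$ and variance one exceeds $M$ independent standard normal variables with probability
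$$
\int\varphi(x+y)\Phi(x)^M\,dx=\frac{\chi(by)}{M+1}. \tag{7}
$$
For large $M$, the density of $Y$ below $b/2$ is at most $\varphi(x)/M$, since $(M+1)\Phi(b/2)^M\le1/M$. Splitting the expectation at $b/2$ gives
$$
0\le\chi(v)\le\exp(-v/2)+1/M\qquad(v\ge0). \tag{8}
$$
We also have $0\le\mathbb EY\le b$ and $\mathbb E\exp(t(Y-\mathbb EY))\le\exp(t^2/2)$ for real $t$ (Boucheron et al., 2013). Hence
$$
|\chi(v)|\le\exp(|v|+|v|^2/b^2)\qquad(v\in\mathbb C). \tag{9}
$$

The coefficient of $(-v)^\nu$ in $\chi$ is $\chi_\nu=\mathbb E\,\mathrm{He}_\nu(Y)/(b^\nu\nu!)$, where $\mathrm{He}_\nu$ is the monic Hermite polynomial. For $\nu\le2m$, its zeros lie in $[-2\sqrt\nu,2\sqrt\nu]\subseteq[-b/4,b/4]$. So $\mathrm{He}_\nu(Y)\ge(b/4)^\nu$ when $Y\ge b/2$. The event $Y<b/2$ has probability at most $1/M$ and contributes at most $\sqrt{\nu!}/M\le(b/4)^\nu/M$ in absolute value. Therefore
$$
\chi_\nu\ge\frac{4^{-\nu}}{2\,\nu!}\qquad(1\le\nu\le2m). \tag{10}
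$$

*Step 2: One group of rivals.* A *pattern* is a vector $(x_1,\ldots,x_m)$ of multiples of $2^{-m}$ with
$$
1+\frac{j-1}m\le x_j\le1+\frac{j-1/2}m .
$$
There are at least $2^{m^2/2}$ patterns. For distinct patterns $x$ and $x'$, put
$$
\Psi(v)=\sum_j\big(\chi(vx_j)-\chi(vx'_j)\big).
$$
We claim that $|\Psi|\ge\exp(-C_1m)$ on some subinterval of $[m,2m]$ of length $\exp(-C_1m)$. The constant $C_1$ does not depend on $\alpha$.

Let $P(t)=\prod_l(t-x'_l)^2$, and choose $j$ with $x_j\ne x'_j$. Since $|x_j-x'_l|\ge|j-l|/(2m)$,
$$
\sum_lP(x_l)-\sum_lP(x'_l)\ge P(x_j)\ge\left(\frac{2^{-m}(j-1)!\,(m-j)!}{(2m)^{m-1}}\right)^2\ge\exp(-Cm).
$$
The absolute values of the coefficients of $P$ sum to at most $9^m$. So for some $1\le\nu\le2m$, the $\nu$th power sums of $x$ and $x'$ differ by at least $\exp(-Cm)$. By (10) and Cauchy's estimate, $\max_{|v|\le m}|\Psi(v)|\ge\exp(-Cm)$.

By (9), $|\Psi|\le U=\exp(Cm)$ on $|v|\le4m$. The two-constants theorem (Ransford, 1995, Section 4.3), applied to this disc slit along $[m,2m]$, gives
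$$
\max_{|v|\le m}|\Psi|\le\Big(\max_{[m,2m]}|\Psi|\Big)^\theta U^{1-\theta}
$$
for an absolute $\theta\in(0,1)$. Thus $\max_{[m,2m]}|\Psi|\ge\exp(-Cm)$. Since $|\Psi'|\le U$ on $[m,2m]$, the claim follows.

*Step 3: The allocations.* Let $\gamma_1<\cdots<\gamma_I$ be the powers of $\Gamma$ in $[n^{1/8},n^{1/4}/2]$, so that $I=\Theta(\log n)$. Choose a pattern $x^{(i)}$ for each $i$. This gives $h=mI\le\exp(m)$ *gaps* $g=\gamma_ix^{(i)}_j\le n^{1/4}$. For small $\delta$, the gaps are integers and $M+h\le n^{1/100}$.

Set $a=0$ and $c=\lfloor n/(M+h)\rfloor$. The allocation has $M-1$ wrong categories of size $c$, one of size $c-g$ for each gap $g$, and one filler category holding the remaining outputs. The filler has size at most $M+h+hn^{1/4}\le c/2$. There are at least $2^{Im^2/2}$ such allocations, all with the same $(n,c,a)$.

*Step 4: A separating budget.* Take two of these allocations, and let $i$ be the smallest index at which their patterns differ. For a budget $k$, put
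$$
p=k/n,\qquad s=\sqrt{\frac{k}{(n-k)c}},\qquad v=b\gamma_is .
$$
The range $m\le v\le2m$ corresponds to $n^{-1/4-o(1)}\le s\le n^{-1/8+o(1)}$. In this range, $p\ge1/2$ and $n-k\ge n^{0.23}$, so consecutive budgets change $v$ by at most $n^{-1/5}$. For small $\delta$, we can therefore choose $k$ so that $v$ lies in the subinterval supplied by Step 2 for the $i$th patterns.

Put $\sigma_0=\sqrt{cp(1-p)}=p/s\ge n^{0.12}$. Under independent sampling, add to each count its uniform tie-breaking priority, subtract $pc$, and divide by $\sigma_0$. By the Berry–Esseen theorem, the resulting score of a category of size $c-g$ is within Kolmogorov distance $C(1/\sigma_0+g/c)$ of $\mathcal N(-sg,1)$. This includes the case $g=0$.

The event that gold has the largest score is monotone in each score. Replacing the scores by normal variables one at a time thus changes its probability by $O(n^{-0.11})$ in total. By Chebyshev's inequality, the filler matches or exceeds the gold count with probability $O(1/c)$. Lemma 2, with $\sigma\ge\sigma_0$, now gives
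$$
F_k=G+O(n^{-1/50}),
$$
where $G$ is the probability that gold wins with normal scores and no filler.

The $M$ categories of size $c$ are exchangeable. So $MG$ is the probability that none of the other $h$ rivals exceeds all of them. Two given rivals both do so with probability at most $2/M^2$. Bonferroni's inequalities and (7) yield
$$
M(M+1)G=M+1-\sum_g\chi(bsg)+O(h^2/M).
$$
Subtract these expressions for the two allocations. The groups before $i$ cancel, and group $i$ contributes $\pm\Psi(v)$. Later groups have $bsg\ge\Gamma m$, so (8) gives
$$
M(M+1)|G-G'|\ge\exp(-C_1m)-h\exp(-\Gamma m/2)-Ch^2/M\ge\tfrac12\exp(-C_1m)
$$
once $\alpha$ and $\Gamma$ are large. Put $C_2=C_1+2\alpha+2$, and choose $\delta$ so small that also $C_2\delta\le1/100$. Then $|F_k-F'_k|>\exp(-C_2m)$.

Finally, take $m=\lfloor\delta\log(1/\varepsilon)\rfloor$. The hypotheses on $\varepsilon$ place $m$ in the required range, and $\exp(-C_2m)\ge\varepsilon$. A log of width $\varepsilon$ must distinguish all the constructed allocations. It therefore has at least $Im^2/2=\Omega(\log n\log^2(1/\varepsilon))$ bits. $\square$

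### A.5 Proof of Theorem 3

Here constants may depend on $R$. Let $H=C\log(n/\varepsilon)$ with $C$ large. We choose, in order, a large constant $C_3$, an integer $m=\Theta(H^{9/2})$, and an integer $D=\Theta(Hm)$.

*Step 1: The log.* Record $w_1,\ldots,w_R$, and put $W=w_R$. Partition $\{1,\ldots,W\}$ dyadically in $x$ on the lower half and dyadically in $W-x$ on the upper half, with $\{W\}$ as its own interval. This gives $O(\log n)$ integer intervals $[x,x+\Delta]$, each satisfying
$$
\Delta\le\min(x,g),\qquad\text{where }g=W-x-\Delta .
$$
For each interval and each $0\le\nu\le D$, record the exact sum of $w_j^\nu$ over the indices $j>R$ whose counts lie in it. This takes $O(D^2\log^2n)=O(H^{13})$ bits.

Call an interval *crowded* if it holds more than $D$ of these categories and $\Delta>D$. In any other interval, the power sums determine the counts, by Newton's identities or by Vandermonde inversion. Let $w$ and $w'$ have the same log. Each category $j$ then either has the same count in both or lies in the same crowded interval in both.

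*Step 2: Horizons.* Give the outputs independent uniform arrival times in $[0,1]$. Let $N_j(t)$ count the arrivals of category $j$ by time $t$. For a crowded interval, put $o=C_3HW/g^2$, and give its categories the *horizon* $o/(1+o)$. All other categories have horizon one. Either $x\ge W/3$ or $g\ge W/3$, and in both cases
$$
\Delta^2o/x\le3C_3H. \tag{11}
$$

Let $\mathcal E$ be the event that each category in a crowded interval is strictly behind each of the categories $1,\ldots,R$ at all times from its horizon onward. We claim that $\mathbb P(\mathcal E^c)\le\exp(-H)$ under either allocation.

Count only $W$ outputs from each of the first $R$ categories. Apply Bernstein's inequality at the times $i/n$, and use monotonicity between them. With the claimed probability, every wrong count stays within $C(\sqrt{t(1-t)WH}+H)$ of its mean for all $t$. Beyond the horizon, the relevant means differ by at least $tg$, and
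$$
tg\ge\sqrt{C_3\,t(1-t)WH},\qquad tg\ge\tfrac12\min(g,og)\ge\tfrac12\min(D,C_3H).
$$
The claim follows for large $C_3$ and $D\ge C_3H$.

*Step 3: There are few contenders.* For $1\le s\le n$, let $t_s$ be the largest $t\le1$ such that
$$
\sum_{j\ge1}\mathbb P(\operatorname{Bin}(w_j,t)\ge s)\le C_3H .
$$
We use these same deadlines for $w$ and $w'$. The *trace* of a wrong category is its set of arrival times up to its horizon. The category is a *contender* if, for some $s$, its trace has at least $s$ points by time $t_s$. We show that the expected number $\mu$ of contenders under $w$ is $O(H^{9/2})$.

Fix a nonempty category $j$, and put $\alpha=C_3H/j$. We prove that it is a contender with probability at most $C\alpha H^{5/2}$, so we may assume that $\alpha\sqrt H$ is below a small constant. Since $w$ is sorted, $\mathbb P(\operatorname{Bin}(w_j,t_s)\ge s)\le\alpha$ for all $s$. If $j$ is a contender, then at one of its arrival times $t$, the value $s=N_j(t)$ satisfies $\mathbb P(\operatorname{Bin}(w_j,t)\ge s)\le\alpha$.

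Let $\operatorname{kl}$ denote Bernoulli relative entropy. Zubkov and Serov (2013) prove, for $1\le s<w_j$, that
$$
\mathbb P(\operatorname{Bin}(w_j,t)\ge s)\ge\Phi\Big(-\operatorname{sgn}(s/w_j-t)\sqrt{2w_j\operatorname{kl}(s/w_j,t)}\Big).
$$
For $s=w_j$, this probability equals $\exp(-w_j\operatorname{kl}(1,t))$. Using $\Phi(-\sqrt{2y})\ge\exp(-y)/(C\sqrt{1+y})$ and $\alpha\ge\exp(-H)$, we obtain
$$
N_j(t)>w_jt,\qquad w_j\operatorname{kl}(N_j(t)/w_j,t)\ge\lambda:=-\log(C\alpha\sqrt H), \tag{12}
$$
where $0<\lambda\le H$.

The process $Y(t)=(N_j(t)/w_j-t)/(1-t)$ is a martingale on $[0,1)$. Differentiating twice in $y$ verifies that
$$
\operatorname{kl}(t+y(1-t),t)=\int_0^y\frac{y-v}{(t/(1-t)+v)(1-v)}\,dv\qquad(0\le y\le1).
$$
Consider a time interval on which the odds $t/(1-t)$ vary by a factor of at most $1+1/H$. For fixed $y$, the integral varies by at most the same factor. So (12) within this interval forces $Y$ to reach a level whose Chernoff exponent at the right endpoint is $\lambda/(1+1/H)\ge\lambda-1$. By Doob's inequality, this has probability at most $\exp(1-\lambda)$.

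The odds between $\exp(-2H)$ and $\exp(2H)$ are covered by $O(H^2)$ such intervals. An arrival outside this range has probability at most $2n\exp(-2H)\le\alpha$. Hence $j$ is a contender with probability at most $C\alpha H^{5/2}$. Summing over $j\le n$ gives $\mu=O(H^{9/2})$.

*Step 4: The log determines low-order statistics.* The *background* consists of the gold arrival times and the unlabeled set of all $n$ arrival times. For each set $S$ of at most $m$ wrong categories, let $\xi_S$ be a function of the background and the traces in $S$, with $|\xi_S|\le2^m$. Assume that this family is invariant under relabeling categories within crowded intervals. We claim that
$$
\Big|\sum_S\mathbb E_w\xi_S-\sum_S\mathbb E_{w'}\xi_S\Big|\le\exp(CHm)\,2^{-D}\le\exp(-H). \tag{13}
$$

Fix $S$. Then $\mathbb E\xi_S$ depends on the allocation only through the offsets $\delta_j=w_j-x$ of the members of $S$ in crowded intervals. Here and below, $x$, $\Delta$ and $o$ refer to the interval containing $w_j$. Each crowded interval holds at least $Dx\ge3mx$ outputs. We can therefore reserve three disjoint groups of outputs for each such $j$:

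- $x$ outputs labeled $j$;
- $x$ unlabeled outputs;
- $\Delta$ outputs, of which $\delta_j$ are labeled $j$.

This defines $\mathbb E\xi_S$ for all offsets $0\le\delta_j\le\Delta$.

The *record* of an output is its arrival time, together with its label if it has one and arrives by the horizon. The function $\xi_S$ is symmetric in the records. Let $P_1$ and $P_0$ be the laws of the records of an output labeled $j$ and an unlabeled output. Let $\psi$ equal $1$ before the horizon and $-o$ after it. Under both laws, $\psi$ has mean zero and variance $o$. The two laws agree after the horizon, so
$$
P_1-P_0=\psi P_1-\psi P_0 .
$$

A forward difference of order $\nu$ in $\delta_j$ at zero replaces the law of $\nu$ outputs of the third group by $(\psi P_1-\psi P_0)^{\otimes\nu}$. Expand this into $2^\nu$ terms, and consider a term with $i$ factors $\psi P_1$. By symmetry, the product of those $i$ copies of $\psi$ can be replaced by its average over all $i$-subsets of the $x+i$ outputs with law $P_1$. Distinct products are orthogonal, so this average has $L^2$ norm
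$$
\Big(o^i\Big/\binom{x+i}i\Big)^{1/2}\le(o\nu/x)^{i/2}.
$$
The second group treats the factors $\psi P_0$ in the same way. All groups are independent. Hence a mixed difference of orders $(\nu_j)$ has modulus at most $2^m\prod_j(4o\nu_j/x)^{\nu_j/2}$.

Now apply Newton's forward-difference formula. By $\binom{\delta_j}{\nu_j}\le(3\Delta/\nu_j)^{\nu_j}$ and (11), the term indexed by $(\nu_j)$ has modulus at most $2^m\prod_j(CH/\nu_j)^{\nu_j/2}$, where factors with $\nu_j=0$ equal one. Since
$$
\sum_{\nu\ge0}2^\nu(CH/\nu)^{\nu/2}\le\exp(C'H),
$$
the terms of total degree above $D$ contribute at most $\exp(CHm)2^{-D}$. This bound keeps its form after summing over the at most $(n+1)^m$ sets $S$.

The remaining terms, summed over $S$, form a polynomial of degree at most $D$ that is symmetric within each crowded interval. The recorded power sums determine its value. This proves (13).

*Step 5: The leaderboard.* Apply (13) to the indicators that single categories are contenders. The expected number of contenders under $w'$ is then at most $\mu+1$.

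Let $h$ be any $[0,1]$-valued function of the background and the unordered traces of the contenders. Möbius inversion gives $h=\sum_S\xi_S$, where
$$
\xi_S=\mathbf 1\{\text{all }j\in S\text{ are contenders}\}\sum_{U\subseteq S}(-1)^{|S\setminus U|}h(\text{background},\text{ traces of }U).
$$
We have $|\xi_S|\le2^{|S|}$, and categories become contenders independently. Under either allocation,
$$
\sum_{|S|>m}\mathbb E|\xi_S|\le2^{-m}\prod_j\big(1+4\,\mathbb P(j\text{ is a contender})\big)\le2^{-m}\exp(4\mu+4)\le\exp(-H).
$$
Together with (13), this shows that the background and the contenders' traces have joint laws within total variation distance $3\exp(-H)$.

Let $\mathcal G$ be the event that, for every $s$ with $t_s<1$, at least $R$ traces have $s$ or more points by time $t_s$. Under $w$, the number of wrong categories reaching $s$ by such a deadline is a sum of independent indicators with mean $C_3H$. It is below $R$ with probability at most $\exp(-2H)$. On $\mathcal E$, the first $R$ wrong categories to reach any level do so by their horizons. Hence $\mathbb P_w(\mathcal G^c)\le2\exp(-H)$. The contenders' traces determine $\mathcal G$, so $\mathbb P_{w'}(\mathcal G^c)\le5\exp(-H)$.

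On $\mathcal E\cap\mathcal G$, the first $R$ wrong categories to reach each level are contenders, and their traces contain the times at which they reach it. These times and the background determine the leaderboard, by the same function for both allocations. The two leaderboards are therefore within total variation distance $12\exp(-H)\le\varepsilon$. $\square$

## B Dynamic programs

### B.1 Proof of Theorem 2

The log of Section 4.1 can be written in one pass over the counts in decreasing order. The memory holds:

- the number of counts read, their total, and the last count;
- the part of the log written so far;
- the exact power sums $\sum_jx_j^\nu$, for $0\le\nu\le D$, of the counts read in the current shell.

The counts entering $\mu_{i,d,\nu}$ form an initial segment of shell $i$. The moments at scale $d$ can therefore be computed from the stored power sums just before the first count with $T_i-x\ge2d$ is added, or when the shell ends. The last count of the shell gives $d_i$, $u_i$ and $T_{i+1}$. The power sum of order $\nu$ is an integer at most $n^{\nu+1}$, so the memory has $O(L^2\log n)$ bits.

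Explore the reachable memory states breadth first. A transition appends a positive count that is no larger than the last, keeps the total at most $e$, and keeps the number of categories at most $q$. Store one prefix for each state. Prefixes with the same state have the same admissible continuations, and each continuation gives them the same final log. The stored prefixes with total $e$ therefore include an allocation for every log attained on $\mathcal W_{e,q}$. Let $\mathcal C$ be this set.

There are $n^{O(L^2)}$ states, each with at most $n$ transitions. Appendix A.3 gives the approximation guarantee. The all-budget recurrence of Gui et al. (2026, Appendix B.2) evaluates the curve of an allocation in $O(q^2n^3+n^3)$ arithmetic operations, and we may take $q\le n$. In exact rational arithmetic, this is polynomial time. Finally, curves within $\varepsilon$ of each other have gains within $2\varepsilon$, which gives the endpoint bounds. $\square$

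### B.2 Bounds for adaptive rules

Once $w_1,\ldots,w_R$ have been read, the log of Appendix A.5 is a sum of contributions from the remaining categories. The same search therefore produces one allocation per attainable log in time $\exp(O(\log^{13}(n/\varepsilon)))$.

Use the log with precision $\varepsilon/(2n)$, and simulate the rule $\operatorname{poly}(n/\varepsilon)$ times on each representative. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$, all accuracies and expected costs are estimated to within $\varepsilon/2$. Their extrema are then within $\varepsilon$ of the sharp endpoints over $\mathcal W_{e,q}$. $\square$
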